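\documentclass[11pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\BF}{\mathrm{BF}}
\newcommand{\tO}{\widetilde{O}}

\begin{document}

\title{How many simulations does a Bayes factor need?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The likelihood of a Markov random field or an exponential random graph model contains a normalising constant that cannot be computed. Bayes factors for these models are estimated by simulating synthetic data sets, but it has not been known how many are needed. We determine this number, up to logarithmic factors, for exponential families with bounded statistics and Gaussian or similar log-concave priors. With $d$ parameters, $(d^2+D)/\varepsilon^2$ simulations are sufficient for relative error $\varepsilon$, and in the worst case necessary. Here $D$ is the log ratio of the maximised likelihood to the smaller evidence. No pilot estimate, normal approximation or absence of phase transitions is assumed. If either model generated the data, the posterior model probabilities cost $d^2/\varepsilon^2$ simulations, with the size of the data entering only through logarithms. The main tool is a bouncy particle sampler driven by single simulations. We add further noise to its gradients and show that it then converges at a rate independent of the dimension. We also find the exact asymptotic cost for a fixed pair of discrete models, which is a squared distance between their posterior predictive distributions.
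\end{abstract}

\section{Introduction}

Many models for lattice and network data have a likelihood $f(y|\theta)=\gamma(y|\theta)/Z(\theta)$ in which $Z(\theta)$ is an intractable normalising constant (INC). Monte Carlo methods for these models replace evaluation of $f$ by simulation from it, and the simulations dominate their cost. \citet{Everitt2017} developed random weight importance sampling and sequential Monte Carlo (SMC) estimators of the Bayes factor, and compared methods at a fixed simulation budget. Their experiments raise three questions.
\begin{enumerate}
\item How must the budget grow with the number of parameters?
\item How must it grow with the size of the data? Their final importance sampling stage remained accurate when the lattice grew from $10\times10$ to $100\times100$.
\item What accuracy can a given budget buy, if biased estimators are allowed?
\end{enumerate}
This paper answers these questions for exponential families. We first review what is known, and then state the results.

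\subsection{Parameter inference}

The auxiliary variable method \citep{Moller2006} and the exchange algorithm \citep{Murray2006} target the posterior with one simulation per iteration. \citet{Wang2022} gives conditions for geometric ergodicity of the latter, and \citet{Alquier2016} bound the error of noisy variants. \citet{Haran2026} give a recent review.

We start instead from the bouncy particle sampler \citep{Peters2012,Bouchard2018}. Samplers of this type remain exact when the gradient is replaced by an unbiased estimate \citep[see also][]{Bierkens2019}. Their convergence is studied by \citet{Andrieu2021} and by \citet{LuWang2022}, whose rate for a log-concave target with unit Poincar\'e constant is of order $d^{-1/2}$. The query bounds of \citet{LuLuo2026} use exact gradients and grow as a power of the condition number. We have no exact gradients, and near a phase transition the condition number can grow as a power of the size of the data.

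\subsection{Bayesian model comparison}

The evidence for model $M_j$ is $p(y|M_j)=\int f(y|\theta)\,p_j(d\theta)$, and the Bayes factor is $\BF=p(y|M_1)/p(y|M_2)$. Besides those of \citet{Everitt2017}, there are estimators based on approximate Bayesian computation \citep{Didelot2011}, population exchange \citep{Friel2013} and adjusted pseudolikelihoods \citep{Bouranis2018}. We know of no bound on the cost of any of them that is polynomial in the dimension for general exponential families.

Two parts of the problem have a complexity theory. The first is the estimation of a ratio $Z(\theta')/Z(\theta)$ in a one-parameter family. This takes about $q/\varepsilon^2$ simulations when the log ratio is $q$ \citep{Stefankovic2009,Kolmogorov2018}, and \citet{Guo2026} identify the logarithmic factor. The second is the integration of a log-concave function that can be evaluated. \citet{Kook2025} use about $d^{3.5}+d^3/\varepsilon^2$ evaluations, building on \citet{Cousins2018} and \citet{Jia2021}. \citet{Liu2026} have since given near-optimal oracle bounds for the rounding step. \citet{Rademacher2008} show that nearly $d^2$ evaluations are necessary. A Bayes factor with an INC poses both difficulties at once, since the integrand cannot be evaluated at any point.

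\subsection{Main results}

Let $f(u|\theta)=\exp(\theta\cdot S(u))/Z(\theta)$, for $\theta\in\R^d$, be a density with respect to a finite base measure. Model $M_j$, for $j=1,2$, restricts $\theta$ to an affine subspace $\Theta_j$. Non-nested models are put in this form by concatenating their statistics. We make the following assumptions, for some $B\ge2$.
\begin{description}
\item[A1] (Bounded statistics) $|S(u)-S(u')|\le B$ for all $u,u'$.
\item[A2] (Priors) $p_j$ has a smooth density $e^{-W_j}$ on $\Theta_j$, with $B^{-1}I\preceq\nabla^2W_j\preceq BI$ and a mode of norm at most $B$. A single point $\Theta_j$ is allowed.
\item[A3] (Access) The algorithm knows $B$, $S(y)$ and the priors. It learns about the base measure only through \emph{simulations}. In each it chooses $\theta\in\R^d$ and receives $S(u)$ for a fresh $u\sim f(\cdot|\theta)$.
\end{description}
In applications $B$ is polynomial in the size of the data, and only $\log B$ will enter the cost. Let $\Theta_*$ be the ball of radius $4dB^2$ about the origin, and define the \emph{lack of fit}
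\[
D=\max_{j=1,2}\ \log_+\frac{\max_{\theta\in\Theta_*}f(y|\theta)}{p(y|M_j)} .
\]
Throughout, $0<\varepsilon\le1/10$, the letters $c$ and $C$ denote positive absolute constants, and $\tO$ hides a fixed power of $\log(dB/\varepsilon)$.

\begin{theorem}[Upper bound]\label{th:upper}
Under A1--A3 there is an algorithm which, given $\varepsilon$ and $k\ge d^2$, makes $\tO(k/\varepsilon^2)$ simulations and with probability at least $9/10$ returns $\widehat\BF$ such that
\[
|\log\widehat\BF-\log\BF|\le\varepsilon\max\{1,D/k\}.
\]
Its other work is polynomial in $k$, $1/\varepsilon$ and $\log B$.
\end{theorem}

\begin{cor}[Data from either model]\label{cor}
Suppose that $y$ is drawn from $p(\cdot|M_1)$ or from $p(\cdot|M_2)$. Then $\tO(d^2/\varepsilon^2)$ simulations give, with probability at least $8/9$, an estimate of $\log\BF$ with error at most $\varepsilon(1+|\log\BF|)$. For equal prior odds, this determines the posterior model probabilities to within $\varepsilon$.
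\end{cor}

\begin{theorem}[Lower bounds]\label{th:lower}
Suppose that an algorithm makes at most $n$ simulations, and estimates $\log\BF$ to within $\varepsilon$ with probability at least $3/4$ on every problem in a class.
\begin{enumerate}
\item[(i)] If $\log(d/\varepsilon)\le cd$, and the class is given by $B\le(d/\varepsilon)^C$ and $D\le Cd\log(d/\varepsilon)$, then $n\ge cd^2/(\varepsilon\log(d/\varepsilon))^2$.
\item[(ii)] If $k\ge2$, and the class is given by $d=1$, $B\le2k$ and $D\le k$, then $n\ge ck/\varepsilon^2$.
\end{enumerate}
\end{theorem}

Thus, for $k\ge Cd\log(d/\varepsilon)$, the minimax cost over problems with $D\le k$ and $B\le(k/\varepsilon)^C$ is $(d^2+k)/\varepsilon^2$ up to logarithmic factors. (If $\log(d/\varepsilon)>cd$, then $d^2$ is itself such a factor.) The lower bounds apply to biased and unbiased estimators alike.

The hard problems in (i) depend on $\varepsilon$. For a fixed problem we can find the limiting cost exactly. Suppose that $S$ takes finitely many known values, and let $b$ be the unknown vector of their log base masses. Let $m_j$ be the posterior predictive distribution of $S$ under $M_j$, and put
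\[
\rho(b)=\sup\bigl\{m_1(\psi)-m_2(\psi):\ \Var_\theta\,\psi(S)\le1\text{ for all }\theta\in\R^d\bigr\}.
\]

\begin{theorem}[Exact asymptotic cost]\label{th:exact}
Let $\mathcal R_n(b,r)$ be the minimax mean squared error for $\log\BF$ from $n$ simulations, over log base masses within distance $r$ of $b$. Then
\[
\lim_{r\to0}\liminf_{n\to\infty}n\mathcal R_n(b,r)=\lim_{r\to0}\limsup_{n\to\infty}n\mathcal R_n(b,r)=\rho(b)^2 .
\]
Moreover, $\rho(b)^2\le C(D+d\log B)\log(dB)$.
\end{theorem}

Section \ref{sec:bps} constructs the sampler, which is the main new ingredient. Section \ref{sec:anneal} combines it with annealing to prove Theorem \ref{th:upper}. Section \ref{sec:lower} treats Theorems \ref{th:lower} and \ref{th:exact}, and section \ref{sec:conc} concludes. The longer proofs are in the appendices.

\section{A bouncy particle approach}\label{sec:bps}

In this section and the next we treat one model at a time. We append independent standard normal parameters that do not enter the likelihood, until the model has dimension $d+4$. We then write $d$ for this dimension, so that $d\ge5$. This affects only constants.

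Let $L=C_0\log(dB/\varepsilon)$, with $C_0$ a large absolute constant. A quantity is \emph{moderate} if it is at most $\exp(L^C)$, and \emph{negligible} if it is at most $(dL/\varepsilon)^Ce^{-L}$, where the exponents do not depend on $C_0$. We shall exclude at most $(dL/\varepsilon)^C$ events of negligible probability. For large $C_0$ their union has probability below $1/100$. The \emph{cost} of a procedure is the expected number of simulations it makes before any excluded event occurs.

\subsection{Simulated gradients}

Put $A(\theta)=-\log f(y|\theta)$, and $x=S(u)-S(y)$ with $u\sim f(\cdot|\theta)$. Then $\E_\theta e^{x\cdot(\theta'-\theta)}=e^{A(\theta')-A(\theta)}$. Every target below has the form $\pi\propto e^{-U}$ with $U=A+W$, in some affine coordinates on $\Theta_j$. Here $W$ is $W_j$ plus a known convex quadratic. One simulation gives $G=x+\nabla W(\theta)$, expressed in the same coordinates. Since $W$ is convex,
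\begin{equation}\label{eq:G}
\E_\theta G=\nabla U(\theta),\qquad \operatorname{Cov}_\theta G\preceq\nabla^2U(\theta),\qquad
\E_\theta e^{G\cdot(\theta'-\theta)}\le e^{U(\theta')-U(\theta)} .
\end{equation}
The law of $v\cdot G$ at $\theta+tv$ is stochastically nondecreasing in $t$, by the monotone likelihood ratio property and the convexity of $W$. All our coordinate changes and quadratics have moderate size. Hence $|G|\le H(1+|\theta|)$ and $\E_\pi|\theta|\le H$ for a moderate $H$.

We call $U-\min U$ the \emph{excess}. Integration by parts gives $\E_\pi[\nabla U\cdot(\theta-\theta')]=d$ for every fixed $\theta'$. By convexity the mean excess is therefore at most $d$, and so is the excess at the mean.

We use four published facts about a log-concave density $\pi\propto e^{-U}$ on $\R^d$ with mean $m$ and covariance $\Sigma$. For background see \citet{Brazitikos2014}.
\begin{description}
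\item[F1] The Poincar\'e constant of $\pi$ is at most $C\|\Sigma\|\log(2d)$ \citep{Klartag2023}. It is at most $1/\lambda$ if $\nabla^2U\succeq\lambda I$.
\item[F2] $c^d\le\sqrt{\det\Sigma}\,\max\pi\le C^d$. The upper bound is the slicing theorem \citep{KlartagLehec2025}.
\item[F3] If $X$ is an affine image of $\theta\sim\pi$, then $\PP(|X|>t(\E|X|^2)^{1/2})\le Ce^{-ct}$ and $\E|X|\ge c(\E|X|^2)^{1/2}$ (Borell's lemma).
\item[F4] If $|\Sigma^{-1/2}(\theta-m)|\le1/9$, then $\pi(\theta)\ge2^{-d}\pi(m)$ \citep[Theorem 5.14]{Lovasz2007}. The excess at $\theta$ is thus at most $2d$.
\end{description}

For a matrix $\Omega\succeq0$ define $\Lambda_U(\Omega)=\E_\pi\E_\theta(G^T\Omega G)^{1/2}$. This is increasing and subadditive in $\Omega$. The variance of $G$ can be very large on the scale of the posterior, but its first moment cannot.

\begin{lemma}[Size of a simulated gradient]\label{le:size}
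If $\pi^\circ$ is log-concave with covariance $\Omega$, and $\E_{\pi^\circ}U\le\min U+t$, then $\Lambda_U(\Omega)\le C(d+t)$.
\end{lemma}
\begin{proof}
Draw $\theta\sim\pi$, then $G$ at $\theta$, and independently $\theta'\sim\pi^\circ$. Put $Y=G\cdot(\theta'-\theta)$. By Jensen's inequality and \eqref{eq:G},
\[
\E[Y_+\mid\theta,\theta']\le\log\bigl(1+e^{U(\theta')-U(\theta)}\bigr)\le1+U(\theta')-\min U .
\]
Since $\E Y=-d$, we get $\E|Y|=2\E Y_++d\le2+2t+d$. By F3, $\E[|Y|\mid\theta,G]\ge c(G^T\Omega G)^{1/2}$.
\end{proof}

\subsection{Adding noise to the gradient}

Let $\nu_\theta$ be the law of
\[
g=G+\sqrt d\,\zeta,\qquad \zeta\sim\mathcal N(0,I)\text{ independent of }G,
\]
and write $\hat g=g/|g|$. The state of the sampler is $(\theta,v)$. The position $\theta$ moves with velocity $v$, and $v$ changes at three kinds of event.
\begin{enumerate}
\item \emph{Bounce.} With intensity $(v\cdot g)_+\nu_\theta(dg)$, replace $v$ by $v-2(v\cdot\hat g)\hat g$.
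\item \emph{Directional refreshment.} At rate $d$, draw $g\sim\nu_\theta$ and replace the component of $v$ along $\hat g$ by a fresh $\mathcal N(0,1)$ variable.
\item \emph{Full refreshment.} At rate $1$, redraw $v$ from $\mathcal N(0,I)$.
\end{enumerate}
Randomising the velocity along the gradient is also a feature of the samplers of \citet{Michel2020}. Let $P_t$ be the transition semigroup, and $\bar\pi=\pi\otimes\mathcal N(0,I)$.

\begin{prop}[Dimension-free convergence]\label{pr:mix}
The distribution $\bar\pi$ is invariant. If $\pi$ has Poincar\'e constant at most $1$, then $\|P_tF\|\le2e^{-ct}\|F\|$ for every $F\in L^2(\bar\pi)$ of mean zero.
\end{prop}

The proof is in appendix \ref{ap:mix}.

\subsection{Simulating the bounces}

A global bound on the bounce rate would cost a power of $B$. A local estimate of the rate would miss a phase that is now rare but is about to take over. We therefore look ahead. From $(\theta,v)$, one \emph{step} is as follows.
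\begin{enumerate}
\item For $h=1,\frac12,\frac14,\dots$, draw $CL$ copies of $G$ at $\theta+hv$. Stop at the first $h$ for which at least half satisfy $h\,v\cdot G\le1$.
\item Move for time $h/2$, or until the velocity changes. Refreshments occur at their stated rates. Propose bounces at rate $\Gamma=CL(1/h+\sqrt d\,|v|)$. At a proposal, draw $g$ at the current position and bounce with probability $\min\{1,(v\cdot g)_+/\Gamma\}$.
\end{enumerate}

\begin{prop}[Cost of a transition]\label{pr:cost}
Suppose we know $\Omega$ such that $\Var_\pi F\le\E_\pi[\nabla F^T\Omega\nabla F]$ for all smooth $F$, and that $\Lambda_U(\Omega)\le(dL)^C$. There is a $\pi$-invariant kernel $Q$ of norm at most $e^{-L}$ on the mean-zero functions in $L^2(\pi)$. Started from $\pi$, a transition of $Q$ can be simulated, outside an event of negligible probability, at cost $\tO(d+\Lambda_U(\Omega))$.
\end{prop}

The proof is in appendix \ref{ap:cost}.

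\subsection{Discussion}

By F1 and Lemma \ref{le:size}, an effectively independent posterior draw costs $\tO(d)$ simulations, given a warm start and a rough estimate of the covariance. The two changes to the usual sampler work together. Directional refreshment damps the velocity fluctuations caused by bounces, but it also creates friction along $\hat g$. The added noise spreads this friction over all directions, so that its effect is of order one.

\section{Annealing approaches}\label{sec:anneal}

Write $U_j=A+W_j$. As in \citet{Chib1995} and \citet{Everitt2017}, we refer each model to a central point $c_j\in\Theta_j$:
\begin{equation}\label{eq:split}
\log\BF=\log\frac{I_1}{I_2}+W_2(c_2)-W_1(c_1)+A(c_2)-A(c_1),\qquad I_j=\int e^{U_j(c_j)-U_j(\theta)}\,d\theta .
\end{equation}
The integrals will cost $\tO(d^2/\varepsilon^2)$, and the difference in $A$ will cost $\tO((d+D)/\varepsilon^2)$.

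\subsection{Path sampling}

The next estimator is a stratified form of path sampling \citep{Gelman1998}. Geometric grids of this kind are also used by \citet{Guo2026}. Put
\[
\kappa(a,b)=A(a)+A(b)-2A\bigl(\tfrac{a+b}2\bigr).
\]
For two points of one model, convexity of $W_j$ shows that $\kappa$ is at most the sum of their excesses.

\begin{lemma}\label{le:path}
Let $0<\delta<1$ and $H=1+B|b-a|$. With $O(\delta^{-1}\log 2H)$ simulations we can estimate $A(b)-A(a)$ without bias and with variance at most $z+z^2$, where $z=\delta(\kappa(a,b)+2)$.
\end{lemma}
\begin{proof}
Let $\alpha(s)=A(a+s(b-a))$ and $\omega(s)=\min\{s,1-s\}+1/H$. Since $|\alpha'|\le H$, integration by parts gives
\begin{equation}\label{eq:curv}
\int_0^1\omega\,\alpha''\,ds\le\kappa(a,b)+2 .
\end{equation}
Partition $[0,1]$ into $O(\delta^{-1}\log2H)$ intervals $J$ with $|J|\le\delta\min_J\omega$. Simulate $x_J$ at a uniform point of each, and return $\sum_J|J|\,(b-a)\cdot x_J$. This is unbiased. By the law of total variance, the term for $J$ has variance at most $z_J+z_J^2$, where $z_J=|J|\int_J\alpha''$. By \eqref{eq:curv}, $\sum_Jz_J\le z$.
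\end{proof}

\subsection{Locating the posterior}

\begin{lemma}\label{le:opt}
For $U=U_j$, a point of excess at most $CL$ can be found at cost $\tO(d^2)$, outside an event of negligible probability.
\end{lemma}
\begin{proof}
The posterior mode is within $B^2$ of the prior mode, and $\nabla^2U\preceq2B^2I$. Hence the ball $\mathcal K$ of radius $1/B$ about the posterior mode has excess at most $1$. Run the ellipsoid method from the ball of radius $2B^2$ about the prior mode. At a centre $\theta$ outside this initial ball, cut so as to retain the ball. Otherwise draw $G$ and retain $\{\theta':G\cdot(\theta'-\theta)\le0\}$, cutting arbitrarily if $G=0$.

After $N=O(d^2\log B)$ cuts the ellipsoid has less than half the volume of $\mathcal K$, so half of $\mathcal K$ has been cut away. If $\theta$ has excess above $L$ and $\theta'\in\mathcal K$, then \eqref{eq:G} gives $\PP(G\cdot(\theta'-\theta)\ge0)\le e^{1-L}$. Such centres remove an expected fraction at most $Ne^{1-L}$ of $\mathcal K$. So, except with probability $2Ne^{1-L}$, some centre in the initial ball has excess at most $L$.

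Hold a knockout tournament among the centres in that ball. Decide each match using $W_j$ and the median of $CL$ estimates from Lemma \ref{le:path} with $\delta=c/L^2$. For points of excess $e_1$ and $e_2$, the error is at most $(e_1+e_2+2)/L$ except with negligible probability. The winner's excess $e_*$ then satisfies
\[
e_*+1\le\frac{L+1}{L-1}\bigl(\min\{e_1,e_2\}+1\bigr).
\]
There are at most $L$ rounds, which proves the claim.
\end{proof}

\subsection{Gaussian cooling}

Let $\bar d=C(d+L)$, with $C$ large. We adapt the accelerated schedule of \citet{Cousins2018}.

\begin{prop}[Cooling]\label{pr:cool}
Suppose that, in the current coordinates:
\begin{enumerate}
\item[(a)] the origin has excess at most $\bar d$;
\item[(b)] some log-concave $\pi^\circ$ has covariance at least $I/2$, mean excess at most $\bar d$, and $\E_{\pi^\circ}|\theta|^2\le3d$;
\item[(c)] $\E_\pi|\theta|^2\le R^2$ for a known $R\in[\sqrt d,C\bar d]$.
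\end{enumerate}
Then a draw from $\pi$, with negligible error in total variation, costs $\tO(dR)$. An estimate of $\log\int e^{U(0)-U}$ that has error at most $\varepsilon/3$ with probability $0.98$ costs $\tO(d^{3/2}R/\varepsilon^2)$.
\end{prop}
\begin{proof}
Let $U_\lambda=U+\lambda|\theta|^2/2$, with normalised density $\pi_\lambda$, and let $\Psi(\lambda)=\log\int e^{-U_\lambda}$. The moment $\E_\lambda|\theta|^2$ decreases in $\lambda$. Also, by convexity and (a),
\[
\lambda\,\E_\lambda|\theta|^2=d-\E_\lambda[\theta\cdot\nabla U]\le d+U(0)-\min U\le2\bar d .
\]
By F1 the Poincar\'e constant of $\pi_\lambda$ is at most $\Upsilon_\lambda=\min\{1/\lambda,CLR^2\}$. Therefore
\[
\Psi''(\lambda)=\Var_\lambda(|\theta|^2/2)\le\sigma(\lambda)^2:=\Upsilon_\lambda\min\{R^2,2\bar d/\lambda\},
\]
and $\sigma$ is nonincreasing. Apply Lemma \ref{le:size} to $U_\lambda$ and to $\pi^\circ$ scaled by $\min\{1,\lambda^{-1/2}\}$. By (a), (b) and convexity, this gives $\Lambda_{U_\lambda}(I)\le C\bar d\max\{1,\sqrt\lambda\}$. Proposition \ref{pr:cost} with $\Omega=\Upsilon_\lambda I$ now gives a kernel $Q_\lambda$ of cost
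\[
\tO\bigl(d+d\min\{\lambda^{-1/2},R\}\bigr).
\]

Set $\lambda_0=0$ and $\lambda_{i+1}=\lambda_i+\Delta_i$, where $\Delta_i=1/(L\sigma(\lambda_i))$. Stop at a moderate $\lambda_J$ so large that $\E|e^{U(0)-U(\xi)}-1|\le e^{-L}$ for $\xi\sim\mathcal N(0,I/\lambda_J)$. There are $\tO(1)$ stages below $R^{-2}$. Each dyadic block $[\lambda,2\lambda)$ above it contains $\tO(\min\{R\sqrt\lambda,\sqrt d\})$ stages. Hence $J=\tO(\sqrt d)$, and one transition at every stage costs $\tO(dR)$ in total.

Let $r_i=d\pi_{\lambda_{i+1}}/d\pi_{\lambda_i}$. For $p\ge1$, Taylor's theorem and convexity give
\[
\log\E_{\lambda_i}r_i^p=\Psi(\lambda_i+p\Delta_i)-p\Psi(\lambda_i+\Delta_i)+(p-1)\Psi(\lambda_i)\le\frac{p^2}{2L^2}.
\]
Taking $p=2$ and $p=L+1$ shows that $\Var_{\lambda_i}r_i\le1$ and $\pi_{\lambda_{i+1}}(r_i>e)\le e^{1-L}$. By the first bound, $Q_{\lambda_i}$ takes $\pi_{\lambda_{i+1}}$ to within $e^{-L}$ of $\pi_{\lambda_i}$ in total variation. By the second, we may exclude $\{r_i>e\}$. The cost and failure probability of the transition are then at most $e$ times their stationary values. Starting from $\xi$ and applying the kernels in turn proves the first claim.

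For the second, make an independent run down to each $\pi_{\lambda_i}$, and continue it there for $N=CJ/\varepsilon^2$ transitions. The average of $e^{-\Delta_i|\theta|^2/2}$ along a stationary run is unbiased for $e^{\Psi(\lambda_{i+1})-\Psi(\lambda_i)}$, with relative variance at most $2/N$. The product of these averages has relative variance at most $e^{2J/N}-1$. Finally, $e^{U(0)+\Psi(\lambda_J)}$ equals $(2\pi/\lambda_J)^{d/2}$ up to relative error $e^{-L}$. Chebyshev's inequality gives the stated accuracy, at cost $(J+N)\,\tO(dR)$.
\end{proof}

\subsection{Rounding}

A \emph{frame} for a density with mean $m$ and covariance $\Sigma$ is a pair $(\hat m,\widehat\Sigma)$ with
\[
\widehat\Sigma/2\preceq\Sigma\preceq2\widehat\Sigma,\qquad|\Sigma^{-1/2}(\hat m-m)|\le1/9 .
\]
The \emph{frame coordinates} are $\widehat\Sigma^{-1/2}(\theta-\hat m)$.

\begin{prop}[Rounding]\label{pr:round}
A frame for the posterior of $M_j$ can be found at cost $\tO(d^2)$, outside an event of negligible probability.
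\end{prop}

The proof is in appendix \ref{ap:round}. It follows the idea of \citet{Jia2021} of drawing few samples while they are expensive and more as they become cheap. The rounding results of \citet{Liu2026} also draw on the slicing theorem, and we do not claim the geometric part of the argument as new.

\subsection{Error bounds}

\begin{proof}[Proof of Theorem \ref{th:upper}]
Find a frame for each posterior, and let $c_j$ be its centre. By F4, $c_j$ has excess at most $2d$. In frame coordinates Proposition \ref{pr:cool} applies with $\pi^\circ=\pi$ and $R^2=3d$. It estimates each $\log I_j$ to within $\varepsilon/3$ at cost $\tO(d^2/\varepsilon^2)$.

In the original parameters the posterior mode has norm at most $B+B^2$. The mean is within $\sqrt{dB}$ of the mode, and $c_j$ is within $\sqrt B$ of the mean. So $c_1$, $c_2$ and their midpoint lie in $\Theta_*$. By A2,
\[
p(y|M_j)\le e^{-\min U_j}(2\pi B)^{d/2},\qquad 1\ge e^{-\min W_j}(2\pi/B)^{d/2}.
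\]
Hence $A(c_j)\le\min U_j+2d-\min W_j\le-\log p(y|M_j)+2d+d\log B$, and
\begin{equation}\label{eq:kappa}
\kappa(c_1,c_2)\le2D+Cd\log B .
\end{equation}
Apply Lemma \ref{le:path} with $\delta=c\varepsilon^2/(kL)$. With probability $0.98$ it estimates $A(c_2)-A(c_1)$ to within $(\varepsilon/3)\max\{1,D/k\}$. Substitute the three estimates in \eqref{eq:split}. Abort if the number of simulations exceeds $100$ times the bound on the cost. The failure probabilities add to less than $1/10$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
By A1, $\log f(u|\theta)$ is $B$-Lipschitz in $\theta$. Cover $\Theta_*$ by $N\le(12dB^3)^d$ balls of radius $1/B$. Then $\max_{\Theta_*}f(u|\theta)$ has integral at most $eN$ over $u$. If $y\sim p(\cdot|M_j)$, Markov's inequality gives $\max_{\Theta_*}f(y|\theta)\le100eN\,p(y|M_j)$ with probability $0.99$. On this event $D\le k+|\log\BF|$ for $k=d^2+\log(100eN)$, and Theorem \ref{th:upper} gives the first claim. The second follows because the logistic function has derivative at most $\min\{1/4,e^{-|t|}\}$ at $t$. Use the first bound when $|\log\BF|\le3$ and the second otherwise.
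\end{proof}

\subsection{Application to Ising models and social networks}

\citet{Everitt2017} compare first and second order Ising models, and random graph models with and without a two-star term. With fixed Gaussian priors and $N$ sites or nodes, both examples have $d=2$ and $B$ polynomial in $N$. For data from either model, Corollary \ref{cor} gives the posterior model probabilities from $\varepsilon^{-2}\log^C(N/\varepsilon)$ simulations. This holds even when the prior covers critical or degenerate parameter values.

Exact simulation is not essential. If each of $n$ simulations is within $1/(100n)$ of its target in total variation, a coupling shows that the success probability falls by at most $1/100$. An internal Markov chain run for $O(\log n)$ mixing times at each queried parameter is therefore enough. Our results do not bound these mixing times, which may be large.

\section{Limits on all estimators}\label{sec:lower}

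\subsection{Lack of fit}

Part (ii) of Theorem \ref{th:lower} is a version of the lower bound of \citet{Kolmogorov2018}. We include a short proof.

\begin{proof}[Proof of Theorem \ref{th:lower}(ii)]
Let $S$ be the sum of $N=2\lfloor k/2\rfloor$ spins in $\{-1,1\}$, with base measure $e^{bS}$ and $S(y)=0$. Compare $\theta=0$ with $\theta=1$. Then $\log\BF=N\log\{\cosh(1+b)/\cosh b\}$. For $0\le b\le0.3$ its derivative in $b$ exceeds $N/3$, and $D\le N$. So the algorithm distinguishes $b=0$ from $b=6\varepsilon/N$. At any $\theta$, the Kullback--Leibler divergence between the two laws of one simulation is at most $Nb^2/2=18\varepsilon^2/N$. The chain rule and Pinsker's inequality give $n\ge N/(36\varepsilon^2)$.
\end{proof}

\subsection{Dimension}

For part (i) we build a model whose likelihood is nearly the indicator of a random polytope. The log volume of the polytope is very sensitive to the intensity of its facets, but a simulation reveals at most one facet. The observed data have probability close to one under the smaller model, so the difficulty is not caused by misspecification. The proof is in appendix \ref{ap:lower}.

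\subsection{A fixed pair of models}

Theorem \ref{th:exact} treats the base measure as the unknown parameter of a statistical problem, following \citet{Kong2003}. The gradient of $\log\BF$ in this parameter is $m_2-m_1$. Choosing where to simulate is then an optimal design problem of the kind solved by \citet{Elfving1952}. The proof is in appendix \ref{ap:exact}. The theorem shows that two models which make similar predictions after seeing the data are asymptotically cheap to compare, even if each evidence is expensive.

\section{Conclusions}\label{sec:conc}

For exponential families with the priors considered here, a Bayes factor costs $(d^2+D)/\varepsilon^2$ simulations in the minimax sense, up to logarithmic factors. The size of the data matters only through these factors and the lack of fit. When either model is correct, the lack of fit is large only if the comparison is already decisive. No use of biased weights can improve on this rate.

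We have not optimised the logarithmic factors or tested the algorithm numerically. The lower bounds concern methods that use the model as a simulator, and methods that exploit the structure of a particular model may do better. We do not know the cost for spike-and-slab priors, or whether $d^2$ is necessary for the posterior probabilities in Corollary \ref{cor}. Nor do we know how much can be saved for independent observations by simulating only part of a data set, as is done in data point tempering.

\appendix

\section{Proof of dimension-free convergence}\label{ap:mix}

We prove Proposition \ref{pr:mix} by the modified norm method of \citet{Dolbeault2015}. Norms and inner products are those of $L^2(\bar\pi)$.

\paragraph{Invariance and the adjoint.}
Consider first the process without refreshments. Its speed is constant and its rate $\lambda(\theta,v)=\int(v\cdot g)_+\nu_\theta(dg)$ is locally bounded, so it does not explode. Started from $\bar\pi$, a path on $[0,t]$ with bounce times $t_i$ and marks $g_i$ has density
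\[
\bar\pi(\theta_0,v_0)\,\exp\Bigl(-\int_0^t\lambda(\theta_s,v_s)\,ds\Bigr)\prod_i(v_{t_i-}\cdot g_i)_+\,\nu_{\theta_{t_i}}(g_i).
\]
Reverse time and negate the velocity. For fixed times and marks, the induced map of initial states preserves Lebesgue measure, being composed of shears and reflections. The product over $i$ is unchanged. So is the product of the first two factors, because $\lambda(\theta,v)-\lambda(\theta,-v)=v\cdot\nabla U$. The reversed path therefore has the same law. Hence $\bar\pi$ is invariant, the process defines a strongly continuous contraction semigroup, and its adjoint is obtained by negating $v$. Call its generator $\mathcal T$.

Let $\Pi$ average over $v$, and let $\Pi_g$ average over the component $w=v\cdot\hat g$ alone. The full generator is
\[
\mathcal L=\mathcal T+(\Pi-I)+d\int(\Pi_g-I)\,\nu_\theta(dg).
\]
The added terms are bounded and self-adjoint, and preserve $\bar\pi$. For $F$ in the domain of $\mathcal L$,
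\begin{equation}\label{eq:dir}
-\langle F,\mathcal LF\rangle\ge\mathcal E(F):=\|F-\Pi F\|^2+d\,\E(F-\Pi_gF)^2,
\end{equation}
where $\E$ is over $(\theta,v)\sim\bar\pi$ and $g\sim\nu_\theta$.

\paragraph{The main estimate.}
Let $\mathcal A=-\Delta+\nabla U\cdot\nabla$. This is self-adjoint on $L^2(\pi)$ with core $C_c^\infty$ \citep[section 3.2]{Bakry2014}. Take $\phi\in C_c^\infty$ and put $u=(I+\mathcal A)\phi$. By Dynkin's formula, $v\cdot\nabla\phi$ is in the domain of $\mathcal L^*$. Writing $w_-=\max\{-w,0\}$,
\[
\mathcal L^*(v\cdot\nabla\phi)=-v^T\nabla^2\phi\,v-v\cdot\nabla\phi+\int\bigl\{2w_-^2\,g\cdot\nabla\phi-d\,w\,\hat g\cdot\nabla\phi\bigr\}\nu_\theta(dg).
\]
Since $g$ has mean $\nabla U$, this equals $\mathcal A\phi+r_1+\int r_2\,\nu_\theta(dg)$, where
\[
r_1=\Delta\phi-v^T\nabla^2\phi\,v-v\cdot\nabla\phi,\qquad
r_2=(2w_-^2-1)\,g\cdot\nabla\phi-d\,w\,\hat g\cdot\nabla\phi .
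\]
Note that $\Pi r_1=0$ and $\Pi_gr_2=0$.

The spectral theorem gives $\|\mathcal A\phi\|\le\|u\|$ and $\|\nabla\phi\|\le\|u\|/2$. Bochner's identity gives
\[
\E|\nabla^2\phi|_{\mathrm F}^2+\E[\nabla\phi^T\nabla^2U\,\nabla\phi]=\|\mathcal A\phi\|^2\le\|u\|^2,
\]
and both terms on the left are nonnegative. Hence $\|r_1\|^2=2\E|\nabla^2\phi|_{\mathrm F}^2+\|\nabla\phi\|^2\le3\|u\|^2$. Also, $\nabla U\cdot\nabla\phi=\mathcal A\phi+\Delta\phi$ has norm at most $(1+\sqrt d)\|u\|$. By \eqref{eq:G}, the second term of Bochner's identity bounds the contribution of the simulation noise, so
\[
\E(g\cdot\nabla\phi)^2\le\bigl\{(1+\sqrt d)^2+1+d/4\bigr\}\|u\|^2\le3d\|u\|^2 .
\]
Given $G$, the vector $g$ is Gaussian, so $\E_\zeta(g\cdot a)^4\le3\{\E_\zeta(g\cdot a)^2\}^2$ for every $a$. Anderson's inequality gives
\[
\E_\zeta|g|^{-4}\le\E|\sqrt d\,\zeta|^{-4}=\frac1{d^2(d-2)(d-4)} .
\]
By Cauchy--Schwarz and $d\ge5$, it follows that $\E_\zeta(\hat g\cdot a)^2\le5d^{-2}\E_\zeta(g\cdot a)^2$. As $\Var(2w_-^2)=5$, we obtain
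\[
\E r_2^2\le10\,\E(g\cdot\nabla\phi)^2+2d^2\,\E(\hat g\cdot\nabla\phi)^2\le60d\|u\|^2 .
\]
Pair $r_1$ with $F-\Pi F$, and $r_2$ with $F-\Pi_gF$. The factor $d$ cancels against the one in $\mathcal E$, and for every $F\in L^2(\bar\pi)$
\begin{equation}\label{eq:key}
\bigl|\langle F,\mathcal L^*(v\cdot\nabla\phi)-\mathcal A\phi\rangle\bigr|\le10\,\mathcal E(F)^{1/2}\|u\| .
\end{equation}
In particular $\|\mathcal L^*(v\cdot\nabla\phi)\|\le C\sqrt d\,\|u\|$. Since $\mathcal L^*$ is closed and $C_c^\infty$ is a core for $\mathcal A$, the domain statement and \eqref{eq:key} extend to every $\phi$ in the domain of $\mathcal A$.

\paragraph{Decay.}
Define $\mathcal JF=v\cdot\nabla(I+\mathcal A)^{-1}\Pi F$, so that $\|\mathcal J\|\le1/2$. Let $F$ have mean zero and put $u=\Pi F$. The Poincar\'e inequality gives $\langle u,\mathcal A(I+\mathcal A)^{-1}u\rangle\ge\|u\|^2/2$. So, by \eqref{eq:key},
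\[
\langle F,\mathcal L^*\mathcal JF\rangle\ge\|u\|^2/4-100\,\mathcal E(F).
\]
Next let $j=\Pi(vF)$, which has norm at most $\|F-\Pi F\|$. The function $a=\mathcal J^*F$ is the solution in $H^1(\pi)$ of
\[
\langle a,\chi\rangle+\langle\nabla a,\nabla\chi\rangle=\langle j,\nabla\chi\rangle\qquad\text{for all }\chi\in H^1(\pi).
\]
Taking $\chi=a$ gives $\|\nabla a\|\le\|j\|$. Approximation from $C_c^\infty$ gives $\mathcal L^*a=-v\cdot\nabla a$. Thus $\langle F,\mathcal L^*\mathcal J^*F\rangle=-\langle j,\nabla a\rangle\ge-\mathcal E(F)$.

Let $\mathcal H(F)=\frac12\|F\|^2-\frac1{202}\langle F,\mathcal JF\rangle$, which lies between $0.49\|F\|^2$ and $0.51\|F\|^2$. Take $F$ of mean zero in the domain of $\mathcal L$, and let $F_t=P_tF$. The last two estimates and \eqref{eq:dir} give
\[
\frac{d}{dt}\mathcal H(F_t)\le-\frac12\mathcal E(F_t)-\frac1{808}\|\Pi F_t\|^2\le-\frac1{808}\|F_t\|^2 .
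\]
Gr\"onwall's inequality and density of the domain complete the proof. \qed

\section{Proof of the bound on the cost of a transition}\label{ap:cost}

Work in the coordinates $\Omega^{-1/2}\theta$. The Poincar\'e constant is then at most $1$, and $\Lambda:=\E_\pi\E_\theta|G|$ equals $\Lambda_U(\Omega)$. The kernel $Q$ draws $v\sim\mathcal N(0,I)$, runs the exact process for time $T=CL$, and discards $v$. Proposition \ref{pr:mix} gives the bound on its norm.

Augment the implementation with extra bounces of intensity $(v\cdot g-\Gamma)_+\nu_\theta(dg)$. Whatever step sizes are chosen, the result is the exact stationary process. The implementation agrees with it until the first extra bounce. We bound all expectations along the exact process.

\paragraph{The test.}
Let $q_h(\theta,v)=\PP_{\theta+hv}(h\,v\cdot G>1)$, and let $h_*(\theta,v)$ be the largest dyadic $h\le1$ with $q_h\le1/4$. By stochastic monotonicity, $q_h$ is nondecreasing in $h$, and $h_*(\theta+tv,v)$ is nonincreasing in $t$.

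The speed changes only at refreshments, after each of which $v$ is standard normal. So, outside a negligible event, $|v|$ and $|\theta|$ stay moderate during the run. Then $1/h_*\le H'$ for a fixed moderate $H'$, and a step makes $\tO(1)$ tests. Say that a test errs if it rejects an $h$ with $q_h\le1/4$, or accepts one with $q_h>3/4$. By Hoeffding's inequality, each test errs with probability at most $e^{-L}$.

In the absence of errors, the chosen $h$ has $h\ge h_*$ and $q_h\le3/4$. Let $0\le t\le h/2$. Applying \eqref{eq:G} at $\theta+hv$ gives
\[
e^{U(\theta+tv)-U(\theta+hv)}\ge\E_{\theta+hv}\,e^{-(h-t)v\cdot G}\ge1/(4e).
\]
Applying it at $\theta+tv$ then gives, for $z>0$,
\[
\PP_{\theta+tv}(h\,v\cdot G>z)\le e^{-z/2}\,e^{U(\theta+hv)-U(\theta+tv)}\le4e^{1-z/2}.
\]
The added noise $\sqrt d\,v\cdot\zeta$ is normal with standard deviation $\sqrt d\,|v|$. So, for a large enough constant in $\Gamma$, extra bounces have rate at most $e^{-L}(1/h_*+\sqrt d\,|v|)$ throughout the step. Proposals have rate at most $CL(1/h_*+\sqrt d\,|v|)$.

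\paragraph{The number of steps.}
Fix $v$ and a dyadic $h\le1$, and let $E=\{\theta:\PP_\theta(h\,v\cdot G>1)>1/4\}$. Markov's inequality gives $\pi(E)\le4h\,\E|v\cdot G|$. The total variation distance between $\pi$ and its translate by $hv$ is at most $h\,\E|v\cdot\nabla U|\le h\,\E|v\cdot G|$. Now $h_*<h$ exactly when $\theta+hv\in E$. Averaging over $v$ gives $\bar\pi(h_*<h)\le5h\Lambda$. Summing over dyadic $h$,
\[
\E_{\bar\pi}\min\{1/h_*,H'\}=\tO(1+\Lambda).
\]
A step that runs for its full length contributes at least $1/2$ to $\int dt/h_*$, because $h_*\le h$ throughout it. Every other step, except the last, ends with a change of velocity. Such changes have mean rate at most $\Lambda+2d+1$. The expected numbers of steps, tests, proposals and refreshments are therefore $\tO(d+\Lambda)$. The probability of a test error or an extra bounce is at most $e^{-L}\,\tO(d+\Lambda)$, which is negligible. This proves Proposition \ref{pr:cost}. \qed

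\section{Proof of the rounding bound}\label{ap:round}

\begin{lemma}[Covariance estimation]\label{le:cov}
Let $\pi$ be log-concave with mean $m$ and covariance $\Sigma$. Let $\tau\ge0$ and $d_\tau=\operatorname{tr}\{\Sigma(\Sigma+\tau I)^{-1}\}$. Take $N\ge CL^3(1+d_\tau)$ transitions of a stationary chain with kernel $Q$ as in Proposition \ref{pr:cost}, where $N=\tO(d)$. Outside a negligible event, the sample mean and covariance satisfy
\[
|(\Sigma+\tau I)^{-1/2}(\hat m-m)|\le1/10,\qquad\pm(\widehat\Sigma-\Sigma)\preceq(\Sigma+\tau I)/10 .
\]
\end{lemma}
\begin{proof}
Put $z=(1,(\Sigma+\tau I)^{-1/2}(\theta-m))$, so that $\E zz^T\preceq I$ and $\E|z|^2=1+d_\tau$. Let $\beta=CL^2(1+d_\tau)$ and $Y=zz^T\mathbf 1\{|z|^2\le\beta\}$. By F3, the truncation changes the mean negligibly, and affects no sample outside a negligible event.

Applying the bound on $Q$ to each entry gives $\E|QY-\E Y|_{\mathrm F}^2\le e^{-2L}\beta^2$. So, outside a negligible event, every conditional mean $QY(\theta_{i-1})$ is within $1/100$ of $\E Y$ in norm. The martingale $\sum_i\{Y(\theta_i)-QY(\theta_{i-1})\}$ has increments of norm at most $\beta$. On the event just described, its predictable variation has norm at most $2\beta N$. By the matrix Freedman inequality \citep{Tropp2011}, the probability that this bound holds while the martingale has norm above $N/100$ is at most $2(d+1)e^{-cN/\beta}$. Hence the average of $zz^T$ is within $1/30$ of its mean, which implies both claims.
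\end{proof}

Let $U=U_j$, normalised for the analysis so that $\min U=0$. Take $\theta_0$ from Lemma \ref{le:opt}. We pass through the potentials $U+\lambda|\theta-\theta_0|^2/2$. Starting from a large moderate $\lambda$, we halve $\lambda$ until it is at most $1/(2B)$, and then set it to zero.

At the start the Hessian lies between $\lambda I$ and $2\lambda I$. By F1 and the Cram\'er--Rao inequality, the covariance lies between $I/(2\lambda)$ and $I/\lambda$. The mean is $\theta_0-\E[\nabla U]/\lambda$. So $(\theta_0,I/\lambda)$ is a frame when $\lambda$ is large.

Let $V$ and $V'$ be consecutive potentials, with densities $\pi$ and $\pi'$. There are $\tO(1)$ such pairs, so it suffices to turn a frame for $\pi$ into one for $\pi'$ at cost $\tO(d^2)$. We have
\begin{equation}\label{eq:VV}
0\le V'\le V\le2V'+CL,\qquad\min V\le CL .
\end{equation}
For the last pair this uses $|\theta-\theta_0|^2/2\le2B\{U(\theta)+U(\theta_0)\}$, which follows from A2. From now on we use the frame coordinates of $\pi$.

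\begin{lemma}[Few directions expand greatly]\label{le:spec}
The eigenvalues $s_1\ge\dots\ge s_d$ of the covariance $\Sigma'$ of $\pi'$ satisfy $s_i\le C(\bar d/i)^2$. Moreover, $\E_{\pi'}|\theta|^2\le C\bar d^2$.
\end{lemma}
\begin{proof}
Let $\mathcal K=\{V\le\min V+\bar d\}$. By F4, $0\in\mathcal K$. The mean excess of $V'$ is at most $d$, so \eqref{eq:VV} and Markov's inequality give $\pi'(\mathcal K)\ge1/2$.

Let $E$ be a subspace of dimension $i$. Let $e^{-\Phi}$ be the marginal density of $\pi$ on $E$. It is log-concave, with mode $z_*$ say. Take $(z,w_0)\in\mathcal K$, written in $E\oplus E^\perp$. For every $w\in E^\perp$, convexity gives
\[
V\bigl(\tfrac{z+z_*}2,\tfrac{w_0+w}2\bigr)\le V(z_*,w)+\bar d/2 .
\]
Integrating $e^{-V}$ over $w$ yields $\Phi((z+z_*)/2)\le\min\Phi+d+\bar d/2\le\min\Phi+\bar d$. By convexity of $\Phi$, the projection $\mathcal K_E$ of $\mathcal K$ therefore satisfies
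\[
\vol\mathcal K_E\le(2\bar d/i)^i\vol\{\Phi\le\min\Phi+i\}\le(2\bar d/i)^ie^{i+\min\Phi}\le(C\bar d/i)^i .
\]
The last step uses the lower bound in F2, as $\pi$ has covariance at most $2I$.

Let $E$ be spanned by the first $i$ eigenvectors of $\Sigma'$. By F2 the marginal density of $\pi'$ on $E$ is at most $(C/\sqrt{s_i})^i$. So $1/2\le\{C\bar d/(i\sqrt{s_i})\}^i$, which is the first claim. It implies $\operatorname{tr}\Sigma'\le C\bar d^2$. The volume bound with $i=1$ shows that $\mathcal K$ lies within $C\bar d$ of the origin. By Chebyshev's inequality, so does the mean of $\pi'$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{pr:round}]
By \eqref{eq:VV} and Lemma \ref{le:spec}, Proposition \ref{pr:cool} applies to $V'$ with $\pi^\circ=\pi$ and $R=C\bar d$. A fresh draw from $\pi'$ therefore costs $\tO(d^2)$. We use one to start each chain below. Lemma \ref{le:size}, applied with $\pi$ and with $\pi'$, gives $\Lambda_{V'}(I)+\Lambda_{V'}(\Sigma')\le C\bar d$.

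Let $\tau$ run through the powers of two, from $C\bar d^2$ down to $1$. We maintain a matrix $\Omega_\tau$ with
\[
\tfrac12(I+\Sigma'/\tau)\preceq\Omega_\tau\preceq2(I+\Sigma'/\tau).
\]
Initially $\Omega_\tau=I$ has this property. Since $\Sigma'\preceq2\tau\Omega_\tau$, F1 lets us use Proposition \ref{pr:cost} with $\Omega=CL\tau\Omega_\tau$. As $\tau\Omega_\tau\preceq2(\tau I+\Sigma')$, a transition costs $\tO(d\sqrt\tau)$. On the other hand, Lemma \ref{le:spec} gives
\[
1+d_{\tau/2}\le1+\sum_i\min\Bigl\{1,\frac{C\bar d^2}{\tau i^2}\Bigr\}\le\frac{C\bar d}{\sqrt\tau}.
\]
By Lemma \ref{le:cov}, $\tO(d/\sqrt\tau)$ transitions yield a valid $\Omega_{\tau/2}=I+2\widehat\Sigma/\tau$. Each value of $\tau$ thus costs $\tO(d^2)$. At $\tau=1$ a transition costs $\tO(d)$. A last run of $\tO(d)$ such transitions gives a frame for $\pi'$, by Lemma \ref{le:cov} with its parameter set to zero.
\end{proof}

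\section{Proof of the lower bound in the dimension}\label{ap:lower}

We prove Theorem \ref{th:lower}(i). Let $\alpha=C\log(d/\varepsilon)$ with $C$ large, and let $\eta=20\alpha\varepsilon/d$. If the constant $c$ in the hypothesis is small, then $d$ is large and $\eta\le1$.

\paragraph{A random polytope.}
Put $H_\theta=\{a:a\cdot\theta>1\}$. Let $\mu$ have density proportional to $|a|^{-d-\alpha}$, scaled so that $\mu(H_\theta)=|\theta|^\alpha$. Let $\Xi$ be a Poisson process of intensity $m\mu$, where $m\in\{1,1+\eta\}$, and let
\[
\mathcal K=\{\theta:a\cdot\theta\le1\text{ for all }a\in\Xi\}.
\]
This is the zero cell studied by \citet{Horrmann2014}. Its mean volume is $v_m=\int e^{-m|\theta|^\alpha}d\theta=m^{-d/\alpha}v_1$. Hence
\begin{equation}\label{eq:gap}
\log(v_1/v_{1+\eta})\ge10\varepsilon .
\end{equation}

Let $\theta,\theta'$ have directions $e,e'$, and put $\chi=|(e+e')/2|^\alpha$. By the inequality of arithmetic and geometric means, $H_\theta\cap H_{\theta'}\subset H_w$ for $w=\sqrt{|\theta||\theta'|}\,(e+e')/2$. Therefore $\mu(H_\theta\cup H_{\theta'})\ge(1-\chi/2)(|\theta|^\alpha+|\theta'|^\alpha)$. Integrating over the two radii, with $e,e'$ independent and uniform,
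\[
\frac{\E(\vol\mathcal K)^2}{v_m^2}\le\E(1-\chi/2)^{-2d/\alpha}\le1+d(3/4)^{\alpha/2}+4^{d/\alpha}e^{-d/8}\le1+10^{-4}\varepsilon^2 .
\]
Here we split according to whether $e\cdot e'>1/2$, an event of probability at most $e^{-d/8}$.

Since $\E(e_1)_+^\alpha\ge d^{-\alpha/2}/2$, we have $\mu(|a|>r)\le2(\sqrt d/r)^\alpha$. Also $\E\vol(\mathcal K\cap\{|\theta|>2\})\le d2^{-\alpha}v_m$, by Markov's inequality for a Gamma$(d/\alpha)$ variable. Let $R=(d/\varepsilon)^C$. With probability at least $0.96$, all of the following hold:
\begin{enumerate}
\item $|\vol\mathcal K/v_m-1|\le\varepsilon/10$;
\item $\vol(\mathcal K\cap\{|\theta|>2\})\le\varepsilon v_m/10$;
\item no point of $\Xi$ has $|a|>2\sqrt d$;
\item the set $\Xi'=\{a\in\Xi:1/R\le|a|\le2\sqrt d\}$ has at most $N=400(R\sqrt d)^\alpha$ points.
\end{enumerate}

\paragraph{The models.}
The sample space is $\{y\}\cup\Xi'$. The observation $y$ has statistic $0$ and base mass $1$. A point $a$ has statistic $\beta a$ and base mass $e^{-\beta}$, where $\beta=(d/\varepsilon)^{C'}$ and $C'$ is large. Thus
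\[
f(y|\theta)=\Bigl(1+\sum_{a\in\Xi'}e^{\beta(a\cdot\theta-1)}\Bigr)^{-1}.
\]
Model $M_1$ has prior $\mathcal N(0,s^2I)$ with $s^2=20/\varepsilon$, and $M_2$ is the point $\theta=0$. Assumptions A1 and A2 hold with $B=4\beta\sqrt d$.

Suppose that the four events hold, and put $\delta=\varepsilon/(10d)$. On $(1-\delta)\mathcal K$, which contains the origin, $1\ge f(y|\theta)\ge1-Ne^{-\beta\delta}\ge1-\varepsilon/10$. If $|\theta|\le R$ and $\theta\notin(1+\delta)\mathcal K$, then some $a\in\Xi'$ has $a\cdot\theta>1+\delta$, so $f(y|\theta)\le e^{-\beta\delta}$. Since $v_m\ge d^{-d}$, this region and the prior tail $|\theta|>R$ contribute at most $\varepsilon v_m(2\pi s^2)^{-d/2}/10$ to the evidence. On $|\theta|\le2$ the prior density is within a factor $e^{\varepsilon/10}$ of its maximum. Combining these bounds,
\[
\bigl|\log\BF-\log\{v_m(2\pi s^2)^{-d/2}\}\bigr|\le\varepsilon .
\]
As $f(y|\theta)\le1$, we also have $D\le Cd\log(d/\varepsilon)$. By \eqref{eq:gap}, the algorithm identifies $m$ with probability at least $0.96\times0.75=0.72$ under either value. The two laws of its transcript are therefore at total variation distance at least $0.44$.

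\paragraph{The information in a simulation.}
Give $y$ and each point of $\Xi'$ a vector of $n$ independent standard Gumbel marks. At the $i$th query $\theta$, score each point by its log unnormalised probability plus its $i$th mark. The point with the highest score is a fresh draw from $f(\cdot|\theta)$.

We give the algorithm more than this. It sees the marks of $y$. At each query it also sees the highest scoring point of $\Xi'$ not yet revealed, if there is one, with all its marks. From these it can compute the answer to the query.

The marked points form a Poisson process of finite intensity $m\tilde\mu$, where $\tilde\mu$ does not depend on $m$. Given the past, the unrevealed points are Poisson with this intensity on a known region, namely the set where each earlier score is below that of the point then revealed. The current score has no atoms on this region, because its mark is fresh. Sweep the region in decreasing order of score. The $\tilde\mu$-mass swept before the first point is exponential with rate $m$, censored at the mass of the region. Given the swept mass, the law of the point does not depend on $m$. The points in the unswept part are again Poisson, which continues the induction.

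The transcript can therefore be generated from $n$ independent exponential variables of rate $m$, by a randomised rule that does not involve $m$. Its Kullback--Leibler divergence is at most $n\{\eta-\log(1+\eta)\}\le n\eta^2/2$. Pinsker's inequality gives $0.44\le\eta\sqrt n/2$, so $n\ge cd^2/(\alpha\varepsilon)^2$. \qed

\section{Proof of the exact asymptotic cost}\label{ap:exact}

We prove Theorem \ref{th:exact}. Write $\ell(b)=\log\BF$, which is smooth in $b$. Adding a constant to $b$ changes neither $\ell$ nor the simulations, so we work modulo constants. The gradient of $\log Z(\theta)$ in $b$ is the probability vector of $S$ under $\theta$. Differentiating the two evidences therefore gives $\nabla\ell=m_2-m_1$. One simulation at $\theta$ has Fisher information $\mathcal I_\theta(b)$, where $\psi^T\mathcal I_\theta(b)\psi=\Var_\theta\,\psi(S)$. This matrix is positive definite modulo constants.

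\paragraph{Lower bound.}
Let $\psi$ attain the supremum defining $\rho(b)$, and consider the family $b+t\psi$. A simulation at any $\theta$ has information about $t$ at most $e^{2|t|\|\psi\|_\infty}$. So $n$ adaptive simulations have information at most $n$ times this. Put a fixed smooth prior on $|t|\le r/|\psi|$. The van Trees inequality \citep{Gill1995} gives
\[
\liminf_n n\mathcal R_n(b,r)\ge e^{-2r}\bigl\{\E\,\psi\cdot\nabla\ell(b+t\psi)\bigr\}^2 .
\]
The right side tends to $\rho(b)^2$ as $r\to0$.

\paragraph{Upper bound.}
Let $\mathcal C$ be the closed convex hull of the matrices $\mathcal I_\theta(b)$, which is compact. By the minimax theorem,
\[
\min_{\mathcal I\in\mathcal C}\sup_\psi\{2\psi\cdot\nabla\ell-\psi^T\mathcal I\psi\}=\sup_\psi\bigl\{2\psi\cdot\nabla\ell-\sup_\theta\Var_\theta\psi\bigr\}=\rho(b)^2 .
\]
Mix a minimiser with a small multiple of $\mathcal I_0$, and then approximate. For any $\delta>0$ this gives a finitely supported distribution $\xi$ on $\theta$ for which $\mathcal I_\xi=\int\mathcal I_\theta\,\xi(d\theta)$ satisfies $\nabla\ell^T\mathcal I_\xi^{-1}\nabla\ell\le\rho(b)^2+\delta$ at $b$.

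Let $b'$ be the true value. Spend $\lceil n^{3/4}\rceil$ simulations at $\theta=0$. Let $\tilde b$ be the point within $r$ of $b$ whose probability vector is nearest to the observed frequencies. Then $\E|\tilde b-b'|^4=O(n^{-3/2})$, uniformly in $b'$. Put $\tilde\psi=\mathcal I_\xi(\tilde b)^{-1}\nabla\ell(\tilde b)$. Make the remaining $n'$ simulations at independent $\theta_i\sim\xi$, and return
\[
\ell(\tilde b)+\frac1{n'}\sum_i\bigl\{\tilde\psi(S_i)-\E_{\theta_i,\tilde b}\,\tilde\psi(S)\bigr\}.
\]
Given $\tilde b$, the average has mean $\nabla\ell(\tilde b)\cdot(b'-\tilde b)+O(|b'-\tilde b|^2)$. So the conditional bias of the estimator is $O(|b'-\tilde b|^2)$. Its conditional variance is $\{\tilde\psi^T\mathcal I_\xi(b')\tilde\psi+O(|b'-\tilde b|^2)\}/n'$. Hence $n$ times the mean squared error converges, uniformly in $b'$, to $\nabla\ell^T\mathcal I_\xi^{-1}\nabla\ell$ evaluated at $b'$. Let $r\to0$, and then $\delta\to0$.

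\paragraph{The size of $\rho$.}
Suppose that $\Var_\theta\psi\le1$ for all $\theta$. Use the notation of Lemma \ref{le:path} for the segment from $\theta$ to $\theta'$. The derivative of $\E\psi(S)$ along the segment is a covariance, of absolute value at most $\sqrt{\alpha''}$. By Cauchy--Schwarz and \eqref{eq:curv},
\[
(\E_\theta\psi-\E_{\theta'}\psi)^2\le\int_0^1\omega\alpha''\,ds\int_0^1\frac{ds}{\omega}\le2\{\kappa(\theta,\theta')+2\}\log(2+B|\theta-\theta'|).
\]
Let $\bar\theta_j$ be the posterior mean under $M_j$. For a posterior draw $\theta$ we have $\E\kappa(\theta,\bar\theta_j)\le2d$ and $\E|\theta-\bar\theta_j|\le\sqrt{dB}$. Another use of Cauchy--Schwarz gives $\{m_j(\psi)-\E_{\bar\theta_j}\psi\}^2\le Cd\log(dB)$. The bound \eqref{eq:kappa} also holds for $\bar\theta_1$ and $\bar\theta_2$, since they lie in $\Theta_*$ and have excess at most $d$. The triangle inequality completes the proof. \qed

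\end{document}
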